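# Online Reinforcement Learning without a Value Model, with Applications to Long-Term Average Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

In many sequential decision problems it is easier to model how the actions differ than to model how good a state is. Yet guarantees for exploring large stochastic environments rely on models for values, dynamics or occupancies, and a model for the optimal action alone is provably insufficient. We show that a model for the optimal *advantage* function suffices. The value function may be arbitrary, and only one outcome per episode is observed. For KL-regularized objectives, our assumption says exactly that a policy class contains the optimal policy. To our knowledge, this was previously known to suffice only under deterministic transitions.

Our method has polynomial sample complexity in every low-rank Markov decision process (MDP), where the rate is $\epsilon^{-2}$, and in every pushforward coverable MDP. With resets, ordinary coverability is enough. Adaptive experimentation is essential: a single randomized trial of horizon $H$ can require $\exp(\Omega(\sqrt H))$ episodes even when its coverage is good. We also treat long-term average outcomes on one continuing trajectory.

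## 1 Introduction

Sequential decisions are often made in environments that are too complicated to describe. In mobile health, a person's future activity depends on work, illness, weather and much else, while the effect of a reminder may depend on a few recorded variables. In the fine-tuning of language agents, one often trains a policy without any critic, although users and tools respond at random. In both cases the analyst can model the *differences* between actions but has no credible model for the value of a state.

Whether such a model permits efficient exploration has remained open. In low-rank MDPs, a class containing the optimal action-value function gives polynomial sample complexity (Jiang et al., 2017). A class containing only an optimal deterministic policy does not (Sekhari et al., 2021). The optimal advantage function lies between the two. Under KL regularization it is a multiple of the log-ratio between the optimal policy and the reference policy. Xie et al. (2024) used this fact to explore with a policy class alone, but their argument requires deterministic transitions.

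This article answers the question positively for stochastic transitions. Our starting point is an idea of Liao, Klasnja and Murphy (2019). They read the Bellman equation as a partially linear model, in which the value function is a nuisance that vanishes when the equation is averaged in a suitable direction. An online learner can produce such directions by design, and can then leave the nuisance entirely unmodeled.

Section 2 states the problem and Section 3 reviews earlier work. Section 4 develops the method, and Section 5 gives upper and lower bounds. Section 6 applies the method to long-term average outcomes, and Section 7 discusses limitations. The proofs are in Supplements A–D.

## 2 Distributional Assumptions and Goal

An episode is
$$\mathcal D=\{S_1,A_1,\dots,S_H,A_H,R\}.$$
The state $S_h$ lies in a layer $\mathcal S_h$. The layers are disjoint and finite, but may be arbitrarily large. The action space $\mathcal A$ is finite.

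The initial distribution $d_1$ and the Markov transition kernel $P$ are unknown. Given all states and actions, the outcome $R$ has mean $\sum_h r(S_h,A_h)$ for an unknown function $r$. Rewards for individual steps are not observed.

Policies are Markov. Write $d^\pi(s)$ for the probability that $\pi$ visits $s$, and discard states that no policy visits. Write $PV(s,a)=\sum_{s'}P(s'\mid s,a)V(s')$, with $PV=0$ in layer $H$.

Fix a known reference policy $\rho$ that gives every action positive probability. For a known $\beta\ge0$, the objective is
$$J(\pi)=\mathbb E_\pi\Big[R-\beta\sum_{h=1}^H\log\frac{\pi(A_h\mid S_h)}{\rho(A_h\mid S_h)}\Big],\qquad J^*=\max_\pi J(\pi).$$
The optimal value functions satisfy $Q^*=r+PV^*$ and $J^*=\mathbb E V^*(S_1)$. If $\beta=0$, then $V^*(s)=\max_aQ^*(s,a)$. If $\beta>0$, then $V^*(s)=\beta\log\sum_a\rho(a\mid s)e^{Q^*(s,a)/\beta}$.

The *gap function* is the negative of the optimal advantage:
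$$g^*(s,a)=V^*(s)-Q^*(s,a).$$

The learner has a finite class $\mathcal G$ of candidate gap functions. Each $g\in\mathcal G$ determines a policy $\pi_g$.

- If $\beta=0$, each candidate satisfies $\min_a g(s,a)=0$, and $\pi_g$ selects a minimizer.
- If $\beta>0$, each candidate has the form $g=\beta\log(\rho/\pi_g)$. Thus $\mathcal G$ is simply a policy class, and $g^*\in\mathcal G$ means that it contains the optimal policy.

The goal is to find $\hat\pi$ with $J(\hat\pi)\ge J^*-\epsilon$. The number of episodes should be polynomial in $H$, $1/\epsilon$ and $\log|\mathcal G|$, and independent of the number of states.

The class $\mathcal G$ places no restriction on $V^*$. For any $V$ and any candidate $g$, the reward $r=V-PV-g$ has optimal value $V$ and gap function $g$. Hence $\mathcal G$ cannot be enlarged to a small class that is guaranteed to contain $Q^*$.

## 3 Related Work

Optimistic elimination with a model for $Q^*$ was introduced by Jiang et al. (2017) and generalized by Du et al. (2021). We borrow their elimination scheme and determinant argument.

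Xie et al. (2023) introduced coverability and combined it with Bellman completeness. Mhammedi, Foster and Rakhlin (2024) removed completeness by allowing resets, while retaining a value model. They also studied pushforward coverability, which Amortila et al. (2024) connected to approximate low rank. For outcome-only feedback, Chen et al. (2025) use value and reward models together with completeness, and remove completeness for deterministic MDPs. Ren and Xie (2026) study trajectory-level feedback offline.

For policy classes, the main results are negative. Sekhari et al. (2021) give a lower bound exponential in the rank. Krishnamurthy, Li and Sekhari (2025) show that resets and coverability do not suffice either. Policy improvement methods, beginning with Kakade and Langford (2002), need a covering distribution and a class rich enough to improve each intermediate policy.

In statistics, Murphy (2003) decomposed the mean outcome into gap functions, and Robins (2004) developed g-estimation of such models using centered actions. Our estimating equation belongs to this tradition. That literature concerns a given study, whereas we choose a sequence of studies. Theorem 3 shows that this difference matters.

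The two works closest to ours are Xie et al. (2024) and Liao et al. (2019). The former makes our representation assumption for $\beta>0$, with preference feedback and deterministic transitions. The latter evaluates a fixed policy offline and does model its value function. We take two devices from it: orthogonality to the value nuisance, and projection of a residual onto a class that need not contain it.

## 4 Estimator for Policy Learning

The Bellman equation can be written as
$$r+g^*=V^*-PV^*. \tag{1}$$
The right side is the nuisance. For every function $V$ and every policy $\pi$, telescoping gives
$$\mathbb E_\pi\sum_{h=1}^H\{V(S_h)-PV(S_h,A_h)\}=\mathbb E V(S_1). \tag{2}$$
So the difference between the occupancies of any two policies is orthogonal to every function $V-PV$. This is the episodic counterpart of the orthogonality used by Liao et al. (2019).

Define the compensated outcome and its mean by
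$$Z_g=R+\sum_{h=1}^H g(S_h,A_h),\qquad L_g(\pi)=\mathbb E_\pi Z_g .$$
Equations (1) and (2) and the definition of $\pi_g$ give
$$L_{g^*}(\pi)=J^*\ \text{ for every }\pi,\qquad L_g(\pi_g)=J(\pi_g)\ \text{ for every }g. \tag{3}$$
We can therefore regard $L_g(\rho)$ as the optimal value promised by $g$. It can be estimated for all candidates from one sample collected under $\rho$. We need a candidate whose promise is large and is kept by $\pi_g$.

One might try to minimize the variance of $Z_g$ given $S_1$. With deterministic transitions, (1) telescopes on each path, and this is sound. With random transitions, the noise at one step is correlated with later terms $g(S_h,A_h)$, so least squares is biased. One might instead run every $\pi_g$, but this takes $|\mathcal G|$ experiments.

We use an auxiliary value function, that of $\rho$ under the reward $r+g$. For $s\in\mathcal S_h$, let
$$q_g(s,a)=\mathbb E_\rho\Big[\sum_{k=h}^H(r+g)(S_k,A_k)\,\Big|\,S_h=s,A_h=a\Big],$$
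and define
$$b_g(s)=\sum_a\{\pi_g(a\mid s)-\rho(a\mid s)\}\,q_g(s,a),\qquad M(\pi,g)=\sum_s d^\pi(s)\,b_g(s).$$
By (1), $q_{g^*}(s,a)=V^*(s)$, so $b_{g^*}=0$. Thus $b_g$ plays the role of a Bellman residual. Lemma 1 in Supplement A shows that
$$M(\pi_g,g)=L_g(\pi_g)-L_g(\rho). \tag{4}$$

Neither $q_g$ nor $b_g$ is modeled or fitted. To measure $M(\pi,g)$, we use a *hybrid episode*: draw $h$ uniformly from $\{1,\dots,H\}$, follow $\pi$ before step $h$, and follow $\rho$ from step $h$ onward. Then
$$U_g=H\Big\{\frac{\pi_g(A_h\mid S_h)}{\rho(A_h\mid S_h)}-1\Big\}Z_g \tag{5}$$
is unbiased for $M(\pi,g)$, simultaneously for every $g$. It contains only one importance weight.

The method has two parameters, a number of rounds $T$ and a batch size $n$. First run $\rho$ for $n$ episodes, and let $\hat v(g)$ be the sample mean of $Z_g$. Then, for $t=1,\dots,T$:

1. Choose $g_t\in\mathcal G$ to maximize $\hat v(g)$ subject to
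$$\sum_{i<t}\hat M_i(g)^2\le(\epsilon/4)^2. \tag{6}$$
2. Collect $n$ hybrid episodes with $\pi=\pi_{g_t}$. For each $g$, let $\hat M_t(g)$ be the sample mean of $U_g$.
3. If $|\hat M_t(g_t)|\le\epsilon/2$, stop and return $\pi_{g_t}$.

Up to scale, the left side of (6) is the squared norm of the empirical residual projected onto the indicators of past rounds. Liao et al. (2019) assume that their projection retains a fixed fraction of the residual. We need no such assumption, because each unsuccessful round enlarges the class onto which we project.

## 5 Theoretical Results

We begin with the representation and boundedness conditions.

**Assumption 1.** $g^*\in\mathcal G$.

**Assumption 2.** For all $g\in\mathcal G$, $|Z_g|\le B$ almost surely, and $\pi_g(a\mid s)\le W\rho(a\mid s)$ for all $s,a$.

The ratio $W$ concerns one step, not a whole trajectory. For uniform $\rho$ one can take $W=|\mathcal A|$. If $\beta=0$ and $R\in[0,1]$, the candidates can be restricted to $[0,1]$, which gives $B=H+1$.

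The next condition concerns only the dynamics.

**Assumption 3.** One of the following holds.

(a) *Low rank.* For each $h$, the distributions of $S_h$ under all policies span a space of dimension at most $d$.

(b) *Pushforward coverability.* There are distributions $\mu_h$ on $\mathcal S_h$ such that $d_1\le C\mu_1$ and $P(\cdot\mid s,a)\le C\mu_{h+1}$ for all $h<H$, $s\in\mathcal S_h$ and $a$.

The learner knows $d$ or $C$, but no features, decoder or $\mu_h$. Condition (a) holds when the transition matrices have rank at most $d$, as in a Block MDP with $d$ latent states. Condition (b) allows full rank.

**Theorem 1 (Online Learning).** *Suppose Assumptions 1–3 hold. Let $0<\epsilon\le B$ and $0<\delta<1$, and set*
$$T=\begin{cases}\lceil 10\,dH\log(6dH^2B/\epsilon)\rceil&\text{under (a)},\\[2pt] \lceil 180\,H^3C^2WB^2/\epsilon^2\rceil&\text{under (b)},\end{cases}$$
$$n=\Big\lceil\frac{600H^2WB^2}{\epsilon^2}\Big(2T+\log\frac{4|\mathcal G|}{\delta}\Big)\Big\rceil .$$
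*With probability at least $1-\delta$, the method stops within $(T+1)n$ episodes and returns $\hat\pi$ with $J(\hat\pi)\ge J^*-\epsilon$.*

Under (a), the number of episodes is
$$\tilde O\Big(\frac{dH^3WB^2\,\{dH+\log(|\mathcal G|/\delta)\}}{\epsilon^2}\Big).$$
For $\beta=0$, the exponent of $\epsilon$ cannot be improved even in a two-armed bandit. For $\beta>0$, the theorem needs only a policy class, and the bound has no factor of $1/\beta$.

The method sees a state only through $g(s,\cdot)$ and $\rho(\cdot\mid s)$. It therefore also covers partially observed systems with $d$ hidden states, provided these functions depend only on the current observation. The value may depend arbitrarily on the hidden state.

We next allow *resets*: the learner may return to a prefix of an earlier episode and draw an independent continuation, together with its outcome.

**Theorem 2 (Learning with Resets).** *Suppose Assumptions 1 and 2 hold. Suppose also that there are distributions $\mu_h$ with $d^{\pi_g}\le C\mu_h$ on $\mathcal S_h$ for all $g$ and $h$. With resets, an $\epsilon$-optimal policy can be found with probability at least $1-\delta$ from $\mathrm{poly}(C,H,W,B/\epsilon,\log(|\mathcal G|/\delta))$ episodes and continuations.*

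These results might suggest that a gap model is always as informative as a model for $Q^*$. With passive data it is not.

**Theorem 3 (A Single Trial Is Insufficient).** *Let $m\ge2$, $H=m^2+2$, $\beta=0$ and $|\mathcal A|=2$, and let $\rho$ be uniform. There are a class with $|\mathcal G|=2$ and a family of MDPs with the following properties.*

*Every member satisfies Assumptions 1, 2 and 3(a) with $B=2H$, $W=2$ and $d=5$, as well as*
$$P(s'\mid s,a)\le 22H\,d^\rho(s')\quad\text{for all }s,a,s'. \tag{7}$$

*Consider any method given at most $(3/2)^m/24$ episodes drawn under $\rho$, even with the reward of each step revealed. On some member of the family, its output satisfies $J^*-J(\hat\pi)\ge1/8$ with probability at least $3/8$.*

Condition (7) is the episodic form of the coverage condition under which Xie and Jiang (2021) learn from a model for $Q^*$ with polynomially many offline samples. On the family in Theorem 3, the adaptive method of Theorem 1 needs only $\mathrm{poly}(H)$ episodes.

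## 6 Case Study: Long-Term Average Outcomes

Now consider one continuing trajectory of a finite, time-homogeneous MDP. Rewards lie in $[0,1]$, are observed, and are drawn independently given the state-action pairs. Suppose that
$$\eta^*+V^*(s)=\max_a\{r(s,a)+PV^*(s,a)\},\qquad \max V^*-\min V^*\le\Delta .$$
Here $\eta^*$ is the optimal average reward, and the gap function is $g^*=\eta^*+V^*-r-PV^*$.

**Assumption 4.** (i) $g^*\in\mathcal G$, and each candidate takes values in $[0,\Delta+1]$ with $\min_a g(s,a)=0$. (ii) Either $P$ has rank at most $d$, or $P(\cdot\mid s,a)\le C\mu$ for one distribution $\mu$. (iii) Under the uniform policy $\rho$, the $\tau$-step laws from any two states are within $1/2$ in total variation.

Part (iii) says that a washout period of random actions erases the past. No other policy is required to mix.

**Corollary 1 (Average Reward).** *Let $0<\epsilon\le 1$ and suppose Assumption 4 holds with known constants. With probability at least $1-\delta$, one can learn a periodic policy whose long-term average reward is at least $\eta^*-\epsilon$ from every state. A single trajectory suffices, of length polynomial in $d$ (or $C$), $|\mathcal A|$, $\tau$, $\Delta$, $1/\epsilon$ and $\log(|\mathcal G|/\delta)$.*

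## 7 Discussion

For low-rank and pushforward coverable MDPs, efficient online learning needs a model only for the differences between actions. Randomization and continuation under a fixed policy supply the information that a value model would otherwise provide.

The results are statistical. The method enumerates $\mathcal G$, and we make no claim of computational efficiency. We do not claim that the powers of $H$ are sharp, nor the rate $\epsilon^{-6}$ under Assumption 3(b). We use a numerical outcome for each episode, and do not treat a single preference label per pair of episodes. Under ordinary coverability, our guarantee requires resets.

## Supplement A: Proof of Theorem 1

In this supplement a candidate may be any pair $(g,\pi_g)$ satisfying Assumption 2. Let $\Pi$ consist of the policies whose rule in each layer is that of $\rho$ or of some candidate. We prove the following statement, which also tolerates misspecification.

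**Proposition 1.** *Suppose Assumptions 2 and 3 hold, with $\epsilon,T,n$ as in Theorem 1. Suppose some $g^\circ\in\mathcal G$ and some number $J^\circ$ satisfy*
$$|L_{g^\circ}(\pi)-J^\circ|\le\xi:=\frac{\epsilon}{16H\sqrt T}\quad\text{for all }\pi\in\Pi .$$
*Then, with probability at least $1-\delta$, the method stops at a candidate $\hat g$ with $L_{\hat g}(\pi_{\hat g})\ge J^\circ-\epsilon$.*

Theorem 1 follows from (3) by taking $g^\circ=g^*$ and $J^\circ=J^*$.

**Lemma 1.** *For every policy $\pi$ and candidate $g$:*

*(i) Consider the policy that uses $\pi$ before step $h$ and $\rho$ from step $h$ onward. Replacing its rule at step $h$ by $\pi_g$ changes $L_g$ by $\sum_{s\in\mathcal S_h}d^\pi(s)b_g(s)$. In particular, (4) holds.*

*(ii) $|b_g|\le2B$. In a hybrid episode, $\mathbb EU_g=M(\pi,g)$, $|U_g|\le HWB$ and $\mathbb EU_g^2\le H^2WB^2$.*

*Proof.* Condition on the history through $S_h$ and on $A_h=a$, and follow $\rho$ afterward. The conditional mean of $Z_g$ is
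$$\sum_{k<h}(r+g)(S_k,A_k)+q_g(S_h,a).$$
The first term does not depend on $a$. Summing against $\pi_g(a\mid S_h)-\rho(a\mid S_h)$ therefore gives $b_g(S_h)$. This proves the first claim in (i). Taking $\pi=\pi_g$ and telescoping over $h$ gives (4).

Let $\omega=\pi_g(A_h\mid S_h)/\rho(A_h\mid S_h)$ with $A_h\sim\rho$. The same calculation shows that
$$\mathbb E[(\omega-1)Z_g\mid S_1,A_1,\dots,S_h]=b_g(S_h). \tag{8}$$
Conditionally, $\omega$ has mean one and lies in $[0,W]$. Hence $\mathbb E|\omega-1|\le2$, $|\omega-1|\le W$ and $\mathbb E(\omega-1)^2\le W$. Part (ii) follows. ∎

**Lemma 2.** *Let $\epsilon_0=3\epsilon/8$. There is no sequence of candidates $g_1,\dots,g_T$ for which $M_{it}=M(\pi_{g_i},g_t)$ satisfies*
$$|M_{tt}|>\epsilon_0\quad\text{and}\quad\sum_{i<t}M_{it}^2\le\epsilon_0^2\qquad\text{for all }t\le T .$$

*Proof.* Suppose there is such a sequence. Take any factorization $M_{it}=\langle x_i,y_t\rangle$ with $\|y_t\|\le1$, and set $\Lambda_t=\epsilon_0^2I+\sum_{i<t}x_ix_i^\top$.

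We have $y_t^\top\Lambda_ty_t\le2\epsilon_0^2$, so Cauchy–Schwarz gives $x_t^\top\Lambda_t^{-1}x_t>1/2$. Also $\det\Lambda_{t+1}=(1+x_t^\top\Lambda_t^{-1}x_t)\det\Lambda_t$. Writing $X=(x_1,\dots,x_T)$, we obtain
$$T\log(3/2)\le\log\det(I+XX^\top/\epsilon_0^2). \tag{9}$$

*Case (a).* The vectors $d^{\pi_{g_i}}$ span a space of dimension $D\le dH$. Choose from them a basis of maximal volume, with indices $i_1,\dots,i_D$. By Cramer's rule, the coordinate vector $c_i$ of $d^{\pi_{g_i}}$ in this basis lies in $[-1,1]^D$. Since $|M_{it}|\le2HB$, we may take
$$x_i=2HB\sqrt D\,c_i,\qquad y_t=\frac{(M_{i_jt})_{j\le D}}{2HB\sqrt D}.$$
Put $u=T/D$ and $\kappa=6dH^2B/\epsilon\ge6$. Then $\|x_i\|/\epsilon_0\le\kappa$. The arithmetic–geometric mean inequality and (9) give
$$u\log(3/2)\le\log(1+u\kappa^2)\le\log(1+u)+2\log\kappa .$$
Our choice of $T$ gives $u\ge10\log\kappa>17$, so each term on the right is at most $u/5$. This contradicts $\log(3/2)>2/5$.

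*Case (b).* Write $\mu(s)=\mu_h(s)$ for $s\in\mathcal S_h$. This is positive because every state is reachable. Take
$$x_i(s)=2B\sqrt H\,\frac{d^{\pi_{g_i}}(s)}{\sqrt{\mu(s)}},\qquad y_t(s)=\frac{\sqrt{\mu(s)}\,b_{g_t}(s)}{2B\sqrt H}.$$
Add a layer $0$ with one state, one action, $\mu=1$ and transition law $d_1$. For $s$ in layers $0,\dots,H-1$, define
$$K(s';s,a)=P(s'\mid s,a)\sqrt{\frac{\mu(s)\rho(a\mid s)}{\mu(s')}},\qquad F(s,a;i)=\frac{d^{\pi_{g_i}}(s)\,\pi_{g_i}(a\mid s)}{\sqrt{\mu(s)\rho(a\mid s)}}.$$
Then $X=2B\sqrt H\,KF$.

Since $P\le C\mu$, each layer contributes at most $C$ to the squared Frobenius norm of $K$. Hence $\|K\|_{\mathrm F}^2\le HC$. Since $d^\pi\le C\mu$ and $\pi_g\le W\rho$, we also have $\|F\|_{\mathrm F}^2\le THCW$.

The singular values of $KF$ sum to at most $\|K\|_{\mathrm F}\|F\|_{\mathrm F}$. Using $\log(1+z^2)\le z$ for $z\ge0$ in (9) gives
$$T\log(3/2)\le \frac{2BH^{3/2}C\sqrt{TW}}{\epsilon_0}.$$
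This implies $T\le174H^3C^2WB^2/\epsilon^2$, a contradiction. ∎

*Proof of Proposition 1.* Put $\alpha=\epsilon/8$ and $\ell=2T+\log(4|\mathcal G|/\delta)$.

*Concentration.* Let $\zeta(g)\in\mathbb R^T$ have entries $\hat M_t(g)-M(\pi_{g_t},g)$, with zeros for rounds that are not run. For a fixed unit vector $c$, the quantity $\langle c,\zeta(g)\rangle$ is a sum of martingale differences, one per episode. By Lemma 1, these are bounded by $2HWB/n$, and their conditional variances sum to at most $H^2WB^2/n$. Freedman's inequality gives, with probability at least $1-e^{-\ell}$,
$$\langle c,\zeta(g)\rangle\le\sqrt{\frac{2H^2WB^2\ell}{n}}+\frac{4HWB\ell}{3n}\le\frac{\epsilon}{\sqrt{300}}+\frac{\epsilon}{450}\le\frac\alpha2 .$$
Take a union bound over $\mathcal G$ and over a $1/2$-net of the unit sphere, which has at most $5^T$ points. With probability at least $1-\delta/4$, we have $\|\zeta(g)\|\le\alpha$ for all $g$.

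By Hoeffding's inequality, with probability at least $1-\delta/2$, we also have $|\hat v(g)-L_g(\rho)|\le\alpha$ for all $g$. Assume that both events hold.

*Feasibility.* By Lemma 1(i), $M(\pi_{g_i},g^\circ)$ is a sum of $H$ differences between values of $L_{g^\circ}$ on $\Pi$. Its absolute value is thus at most $2H\xi$. It follows that
$$\Big(\sum_{i<t}\hat M_i(g^\circ)^2\Big)^{1/2}\le2H\xi\sqrt T+\alpha=2\alpha .$$
So $g^\circ$ always satisfies (6).

*Termination.* Constraint (6) gives $\sum_{i<t}M_{it}^2\le(3\alpha)^2$. If round $t$ does not stop, then $|M_{tt}|>4\alpha-\alpha=3\alpha$. By Lemma 2, some round $t\le T$ stops.

*Accuracy.* In that round, $|M_{tt}|\le5\alpha$. By (4) and the choice of $g_t$,
$$L_{g_t}(\pi_{g_t})\ge L_{g_t}(\rho)-5\alpha\ge L_{g^\circ}(\rho)-7\alpha\ge J^\circ-\xi-7\alpha\ge J^\circ-\epsilon .\qquad∎$$

## Supplement B: Proof of Theorem 2

We may assume $\epsilon\le B$. Set
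$$\alpha=\frac{\epsilon}{16H},\quad T=\Big\lceil\frac{16BHC}{\epsilon}\Big\rceil,\quad \ell=\log\frac{8|\mathcal G|HT}{\delta},\quad n=\Big\lceil\frac{2048H^2B^2\ell}{\epsilon^2}+\frac{16BTH\ell}{\epsilon}\Big\rceil .$$

*Method.* Compute $\hat v$ as before. In round $t$, let $g_t$ maximize $\hat v$ among the remaining candidates, and run $\pi_t=\pi_{g_t}$ for $n$ episodes.

From each state $s$ of these episodes, draw $\lceil2W^2B^2(\ell+\log n)/\alpha^2\rceil$ continuations under $\rho$. Let $\hat b_g(s)$ be the mean of $(\omega-1)Z_g$ over them, which is unbiased by (8).

Return $\pi_t$ if the average of $\sum_h\hat b_{g_t}(S_h)$ over the $n$ episodes is at most $\epsilon/2$ in absolute value. Otherwise, delete every $g$ for which some estimate satisfies $|\hat b_g(s)|>\alpha$.

*Concentration.* Let $E_g=\{s:|b_g(s)|>2\alpha\}$. Each of the following statements fails with probability at most $\delta/4$.

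1. Every estimate $\hat b_g(s)$ is within $\alpha$ of $b_g(s)$.
2. Every $\hat v(g)$ is within $\epsilon/8$ of $L_g(\rho)$.
3. In every round, the average of $\sum_hb_{g_t}(S_h)$ is within $\epsilon/16$ of $M(\pi_t,g_t)$.
4. For all $g,t,h$, if $d^{\pi_t}(E_g\cap\mathcal S_h)>\ell/n$, then one of the $n$ episodes of round $t$ visits $E_g$.

The first three follow from Hoeffding's inequality and union bounds. The fourth follows from $(1-\ell/n)^n\le e^{-\ell}$. Assume that all four hold.

*Accuracy.* Since $b_{g^*}=0$, the candidate $g^*$ is never deleted. The stopping statistic is within $\epsilon/8$ of $M(\pi_t,g_t)$. By (3) and (4), a returned policy satisfies $J(\pi_t)\ge J^*-2\epsilon/8-5\epsilon/8\ge J^*-\epsilon$.

*Termination.* If round $t$ does not stop, then $|M(\pi_t,g_t)|>3\epsilon/8$. States outside $E_{g_t}$ contribute at most $2\alpha H=\epsilon/8$ to this quantity. Since $|b_{g_t}|\le2B$,
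$$\sum_{s\in E_{g_t}}d^{\pi_t}(s)>\frac{\epsilon}{8B}.$$
The episodes of earlier rounds did not visit $E_{g_t}$, because $g_t$ survived. Therefore
$$\sum_{i<t}\sum_{s\in E_{g_t}}d^{\pi_i}(s)\le \frac{TH\ell}{n}\le\frac{\epsilon}{16B}.$$
Hence $\sum_s\max_{i\le t}d^{\pi_i}(s)$ increases by more than $\epsilon/(16B)$ in round $t$. Coverability bounds this sum by $HC$, so the method stops within $T$ rounds. ∎

## Supplement C: Proof of Theorem 3

We construct two latent MDPs and then hide one bit of the state. Hiding states by a random partition follows Foster et al. (2022). Error amplification across layers appears, for policy classes, in Krishnamurthy et al. (2025).

*Dynamics.* Layer 1 has two equally likely states, $s_0$ and $\mathsf u$. Every later layer has five latent states, $\mathsf x^+,\mathsf x^-,\mathsf w,\mathsf o,\mathsf u$.

From $s_0$, action 0 leads to $\mathsf x^+$ and action 1 leads to $\mathsf o$. From $\mathsf u$, either action leads to $\mathsf u$ with probability $1-1/H$, and to each of the other four states with probability $1/(4H)$.

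Divide layers $2,\dots,H-1$ into $m$ blocks of $m$ layers. The remaining transitions are deterministic:

| State | Inside a block, action 0 | Inside a block, action 1 | Last layer of a block, action 0 | Last layer of a block, action 1 |
|---|---|---|---|---|
| $\mathsf x^+$ | $\mathsf x^+$ | $\mathsf w$ | $\mathsf x^+$ | $\mathsf x^+$ |
| $\mathsf x^-$ | $\mathsf x^-$ | $\mathsf o$ | $\mathsf x^+$ | $\mathsf o$ |
| $\mathsf w$ | $\mathsf w$ | $\mathsf w$ | $\mathsf x^+$ | $\mathsf x^+$ |
| $\mathsf o$ | $\mathsf o$ | $\mathsf o$ | $\mathsf o$ | $\mathsf o$ |

In every layer, $\mathsf u$ has probability at least $1/(2e)$. So every latent state has probability at least $1/(8eH)\ge1/(22H)$.

*Gaps and values.* Let $c_j=(2/3)^j$. The nonzero values of the two candidates are
$$g_1(s_0,0)=\tfrac12,\qquad g_2(s_0,1)=\tfrac12,\qquad g_2(\mathsf x^\pm,1)=\tfrac{c_j}{2}\ \text{ in block }j .$$
Set $V_1=0$, and define $V_2$ as follows.

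- At $s_0$, it equals $1/2$.
- In block $j$, it equals $(3c_j/2,\ c_j/2,\ c_j,\ 0)$ at $(\mathsf x^+,\mathsf x^-,\mathsf w,\mathsf o)$.
- In layer $H$, it equals $c_m$ at $\mathsf x^+$ and zero elsewhere.
- At $\mathsf u$ in earlier layers, it is defined recursively by $V_2=PV_2$.

MDP $k\in\{1,2\}$ has mean reward $r_k=V_k-PV_k-g_k$, and hence gap function $g_k$. Each step yields an independent $\pm1$ reward with this mean, and $R$ is their sum. Thus $|Z_g|\le2H$.

Substituting, and using $3c_{j+1}/2=c_j$, shows that both mean rewards equal $-1/2$ at $(s_0,0)$. They vanish elsewhere, with two exceptions in MDP 2:

- $r_2(\mathsf x^\pm,0)=\pm c_j/2$ in the last layer of block $j$;
- $r_2(\mathsf x^+,\cdot)=c_m$ in layer $H$.

*Masked episodes.* Mask an episode by replacing $\mathsf x^\pm$ with $\mathsf x$. Under $\rho$, the masked sequence of states and actions has the same law in both MDPs. Removing the second exception changes the law of an episode by at most $c_m$ in total variation.

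Let $E$ be the event that all $m$ actions in some block are 0. It has probability at most $m2^{-m}$. Condition on a masked sequence outside $E$, and suppose it contains $(\mathsf x,0)$ in the last layer of a block.

Inside a block, $\mathsf x$ can be entered only from $\mathsf u$, or from $\mathsf x$ by action 0. So this run of $\mathsf x$'s was entered from $\mathsf u$, which happens at most once per episode. The two signs are equally likely on entry and give the same law for the masked continuation. The sign is therefore conditionally uniform, and the corresponding reward is a fair sign, as in MDP 1.

The total variation distance between masked episodes, rewards included, is thus at most
$$m2^{-m}+(2/3)^m\le3(2/3)^m .$$

*Hiding the sign.* Let $n=\lfloor(3/2)^m/24\rfloor$ and $N=16Hn^2+1$. In each layer after the first, replace $\mathsf x^\pm$ by $2N$ observed states, divided into two halves. A transition into $\mathsf x^+$ or $\mathsf x^-$ selects a uniform state in the corresponding half. The family consists of both MDPs with all such partitions.

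The candidates do not depend on the partition. The law of $S_h$ is determined linearly by five latent probabilities, so $d=5$ is valid. The lower bound on latent probabilities gives (7).

Draw the partitions uniformly and independently. Except with probability $Hn^2/N\le1/16$, none of the new states occurs twice in the data. Condition on this event, on the latent paths and on the rewards. By symmetry, the new states seen in each layer then form a uniform list of distinct labels.

The two resulting data distributions are therefore within $3n(2/3)^m+2/16\le1/4$ in total variation.

*Conclusion.* By (3), $J^*-J(\pi)=\mathbb E_\pi\sum_hg^*(S_h,A_h)$. If $\hat\pi(0\mid s_0)\ge1/2$, the loss in MDP 1 is at least $1/8$. Otherwise, the loss in MDP 2 is at least $1/8$. Averaged over partitions, the two failure probabilities sum to at least $3/4$. So on some member of the family the failure probability is at least $3/8$. ∎

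## Supplement D: Proof of Corollary 1

Let $\nu$ be the stationary law of $\rho$. For an integer $j$ chosen below, set
$$\Lambda=j\tau,\qquad H=\lceil8\Lambda(\Delta+2)/\epsilon\rceil .$$
After $\Lambda$ steps of $\rho$, the state law is within $2^{-j}$ of $\nu$, whatever the past.

Consider the episodic problem with $S_1\sim\nu$, horizon $H$, and $R$ equal to the total reward. Let $\pi_g$ minimize $g$ during the first $H-\Lambda$ steps and follow $\rho$ during the last $\Lambda$ steps. Assumption 2 holds with $B=H(\Delta+2)$ and $W=|\mathcal A|$. Assumption 3 follows from Assumption 4(ii), since $\nu$ is a mixture of rows of $P$.

Every $\pi\in\Pi$ ends with $\Lambda$ steps of $\rho$. Telescoping gives
$$|L_{g^*}(\pi)-H\eta^*|=|\mathbb E_\nu V^*-\mathbb E_\pi V^*(S_{H+1})|\le\Delta2^{-j}.$$
Apply Proposition 1 with $J^\circ=H\eta^*$, accuracy $\epsilon H/4$ and failure probability $\delta/2$. Let $T$ be the resulting number of rounds and $N_{\rm ep}$ the maximum number of episodes. Choose $j$ so that
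$$\Delta2^{-j}\le\frac{\epsilon}{64\sqrt T},\qquad N_{\rm ep}2^{-j}\le\frac\delta2,\qquad 2^{-j}\le\frac\epsilon4 .$$
The first inequality gives the hypothesis of the proposition. Both $T$ and $N_{\rm ep}$ are bounded by polynomials in $j$ and the stated parameters, so a logarithmic $j$ suffices.

On the continuing trajectory, run $\rho$ for $\Lambda$ steps before each episode. All starting states can then be coupled with fresh draws from $\nu$, except with probability $N_{\rm ep}2^{-j}\le\delta/2$. The trajectory has length at most $N_{\rm ep}(H+\Lambda)$.

Under the returned policy, $\hat g$ vanishes during the first $H-\Lambda$ steps. Therefore
$$\mathbb E_{\pi_{\hat g}}R\ge H\eta^*-\frac{\epsilon H}{4}-\Lambda(\Delta+1)\ge H\Big(\eta^*-\frac{3\epsilon}{8}\Big).$$
Repeat this $H$-step policy indefinitely. Every cycle after the first starts within $2^{-j}$ of $\nu$, so its expected reward is at least $H(\eta^*-3\epsilon/8-2^{-j})\ge H(\eta^*-\epsilon)$. ∎
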